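# Iterated random projections recover quantile ridge regression at the effective dimension

Claude

*Autonomous unpublished manuscript*

A least squares ridge estimate can be computed to any accuracy from one random projection whose size is the effective dimension of the problem. The existing proofs need a smooth loss. We show that the same conclusion holds, up to logarithmic factors, for the check loss. Refitting on a single projected design converges geometrically to the full quantile ridge estimate, simultaneously for all quantile levels and all penalties above a given value. For regression, it suffices that the responses are independent and have bounded densities. The result also covers soft-margin support vector machines with a bounded margin density. It yields a high-accuracy algorithm that runs in nearly linear time on dense designs of moderate effective dimension. For every design, the number of projections is optimal for this method up to logarithmic factors.

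**KEYWORDS**
dimension reduction, effective dimension, quantile regression, random projection, support vector machine

## 1 | INTRODUCTION

Regression quantiles (Koenker & Bassett, 1978) with many predictors are usually stabilized by a ridge penalty (Hoerl & Kennard, 1970), and computing them means solving a large nonsmooth problem. Zhou et al. (2021) proposed replacing the $p$ predictors by $s$ random linear combinations and bounded the resulting prediction risk under a linear model. Their wider aim, supported by simulation, was that a random projection should approximate the original problem whatever the penalty. For least squares, this aim has been met. A projection whose size is the effective dimension can be reused iteratively, and the iterates converge geometrically to the full estimate (Chowdhury et al., 2018). Related results hold for smooth losses (Lacotte & Pilanci, 2022; Zhang et al., 2014). Their effective dimension involves a bound on the second derivative of the loss, and it degenerates to the rank of the design when the loss has a kink.

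In this paper, we prove that a bound on a density can replace the bound on the second derivative. Suppose that the responses have conditional densities at most $f$, and let $\sigma_j$ be the eigenvalues of the second moment matrix of the predictors. Up to logarithmic factors,

$$d=1+\sum_j\min(1,f\sigma_j/\lambda_0)$$

projections give geometric convergence at every quantile level and every penalty $\lambda\ge\lambda_0$. No linear model, lower density bound or eigenvalue condition is needed. In fact, we only use that the residual at a fixed coefficient vector is unlikely to be near zero, so the theorem also applies to the hinge loss with binary labels. The resulting algorithm costs $\tilde O(\mathrm{nnz}(X)+nd+d^{2.5})$ operations, with polylogarithmic dependence on the accuracy.

Earlier guarantees for random projections with nonsmooth losses are of a different strength. Paul et al. (2013) need $s$ to exceed the rank. Yang et al. (2015) need restricted eigenvalue conditions, and $s$ must exceed the number of nonzero dual variables, which is of order $n$ in quantile regression and in noisy classification. Della Vecchia et al. (2021) and El Ahmad et al. (2023) bound excess risk and do not recover the estimate. The closest work is Lacotte and Pilanci (2022), who give a one-step error bound for nonsmooth losses and point out that their iterative argument does not readily extend to them. Among general solvers, interior point methods have a cost governed by the ambient dimension (van den Brand et al., 2021), while the recent worst-case margin algorithms of Karmarkar et al. (2026) use a number of passes that is polynomial in the inverse accuracy.

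Our main step is to show that only about $d$ fitted residuals are very small. Portnoy and Koenker (1997) recognized the computational role of small residuals. Gibbs et al. (2025, proposition 1) bounded the expected number of zero residuals in kernel quantile regression, at order $1/\lambda$ up to logarithms and under a conditional density bound, by combining stability with a net. We need a bound that adapts to the spectrum, holds at all scales and along the whole path, and allows discrete responses. We obtain it by leaving out all the small residuals at once and compressing their effect on the fit.

## 2 | ITERATED RANDOM PROJECTION METHOD

Let $X=(x_1,\ldots,x_n)^\top$ be the $n\times p$ design, with $n\ge2$. For $\tau\in[0,1]$ and $\lambda>0$, put $\rho_\tau(z)=z(\tau-I\{z\le0\})$ and

$$\hat\beta=\hat\beta(\tau,\lambda)=\arg\min_\beta\sum_{i=1}^n\rho_\tau(y_i-x_i^\top\beta)+n\lambda\|\beta\|^2 .$$

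Write $\nu=1/(2n\lambda)$ and $\hat e=y-X\hat\beta$. The optimality conditions say that, for some $\hat a\in[\tau-1,\tau]^n$,

$$\hat\beta=\nu X^\top\hat a,\qquad \hat a_i=\tau\ \text{ if }\hat e_i>0,\qquad \hat a_i=\tau-1\ \text{ if }\hat e_i<0. \tag{1}$$

Given a $p\times s$ matrix $S$, we compute $Z=XS$ once. Starting from $\beta^{(0)}=0$, we repeat

$$\begin{aligned}
y^{(k)}&=y-X(I-SS^\top)\beta^{(k-1)},\\
a^{(k)}&\in\arg\min_{a\in[\tau-1,\tau]^n}D_k(a),\qquad D_k(a)=\tfrac{\nu}{2}\|Z^\top a\|^2-a^\top y^{(k)},\\
\beta^{(k)}&=\nu X^\top a^{(k)} .
\end{aligned}\tag{2}$$

The middle line is the dual of an ordinary $s$-dimensional quantile ridge regression of $y^{(k)}$ on $Z$. Only the responses change between rounds. This is the iterative dual random projection of Zhang et al. (2014), which is the dual form of the iterative Hessian sketch (Pilanci & Wainwright, 2016; Wang et al., 2017). The last line is essential. For Gaussian $S$, the expected squared distance from $\hat\beta$ to the column space of $S$ is $(1-s/p)\|\hat\beta\|^2$, so no estimate of the form $S\alpha$ recovers $\hat\beta$.

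We say that a random matrix $S$ has the subspace embedding property $\mathrm{SEP}(m,\kappa,\delta')$ if, for each fixed subspace of dimension at most $m$, with probability at least $1-\delta'$,

$$|u^\top(SS^\top-I)v|\le\kappa\|u\|\|v\|\quad\text{for all }u,v\text{ in the subspace.}$$

Independent $N(0,1/s)$ entries give this property when $s\ge C\{m+\log(1/\delta')\}/\kappa^2$ (Wang et al., 2018). Throughout, $C$ is an absolute constant that may change from line to line.

**Assumption (D).** The pairs $(y_i,x_i)$ are independent, and $\|x_i\|\le R$. There are a fixed subspace $V$ of dimension $r$, functions $q_i=q_i(x_i)$ with $\mathrm{dist}^2(x_i,V)\le q_i\le R^2$, a fixed closed convex set $\Omega\subseteq\mathbb R^p$ and a constant $f>0$ such that

$$P(|y_i-x_i^\top\beta|\le h\mid q_i)\le2fh\qquad\text{for each fixed }\beta\in\Omega\text{ and }h>0. \tag{3}$$

Given a smallest penalty $\lambda_0>0$ and a failure probability $\delta\in(0,1/2]$, define

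$$d=1+r+\frac{f}{n\lambda_0}\sum_{i=1}^nEq_i,\qquad L=\log\frac{n(2+fR^2/\lambda_0)}{\delta}.$$

*Example 1 (quantile regression).* Suppose that $y_i$ has conditional density at most $f$ given $x_i$. Then (3) holds with $\Omega=\mathbb R^p$ and $q_i=\mathrm{dist}^2(x_i,V)$ for every $V$. Let $\sigma_j$ be the eigenvalues of $\Sigma=n^{-1}\sum_iE[x_ix_i^\top]$, and let $V$ be spanned by the eigenvectors with $\sigma_j>\lambda_0/f$. Then

$$d=1+\sum_j\min(1,f\sigma_j/\lambda_0)\le1+2\sum_j\frac{\sigma_j}{\sigma_j+\lambda_0/f}.$$

The last sum is the effective dimension of least squares ridge regression with penalty $\lambda_0/f$. Any fixed design is allowed, with $R=\max_i\|x_i\|$.

*Example 2 (support vector machines).* For features $u_i$ and labels $c_i=\pm1$, set $y_i=1$, $x_i=c_iu_i$ and $\tau=1$. Then $\hat\beta$ is the soft-margin support vector machine. Take $q_i$ to be a constant bound on $\mathrm{dist}^2(u_i,V)$. Condition (3) then concerns only the marginal law of the margin $c_iu_i^\top\beta$ near $1$. For instance, a log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász & Vempala, 2007). For log-concave classes, (3) therefore holds whenever the within-class standard deviations of $u_i^\top\beta$ are at least $1/f$ on $\Omega$. The set $\Omega$ serves to exclude degenerate classifiers, such as one that uses only an intercept.

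**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Assume (D), let $\eta\in(0,1/2]$, and let $S$ be independent of the data and satisfy $\mathrm{SEP}(C_0dL^2,\eta/7,e^{-C_0L})$. With probability at least $1-\delta$,*

$$\|\beta^{(k)}-\hat\beta\|\le\eta^k\left(\|\hat\beta\|+\frac1{nfR}\right)$$

*simultaneously for all $k\ge1$, all choices of minimizers in (2), and all $\tau\in[0,1]$ and $\lambda\ge\lambda_0$ with $\hat\beta(\tau,\lambda)\in\Omega$. On the same event, if each $a^{(k)}$ is only a feasible point with $D_k(a^{(k)})\le\min D_k+\zeta$, the bound holds with $4\sqrt{\nu\zeta}$ added.*

In particular, $s\ge CdL^2/\eta^2$ Gaussian projections suffice. The proof uses some notation and four lemmas.

Put

$$\nu_0=\frac1{2n\lambda_0},\qquad B=\nu_0nR,\qquad \epsilon_0=\frac1{nfR}.$$

Then $\|\hat\beta\|\le B$ and $B/\epsilon_0\le e^L$. We index the problems by $\theta=(\tau,\nu/\nu_0)\in\Theta=[0,1]\times(0,1]$, and write $\hat\Theta=\{\theta:\hat\beta(\theta)\in\Omega\}$. For $\mathcal N\subseteq\{1,\ldots,n\}$, define

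$$T_{\mathcal N}(u,\theta)=\arg\min_\beta\ \nu\sum_{i\notin\mathcal N}\rho_\tau(y_i-x_i^\top\beta)+\tfrac12\|\beta-u\|^2 .$$

This map does not involve the observations in $\mathcal N$. By (1),

$$\hat\beta(\theta)=T_{\mathcal N}\Big(\nu\sum_{i\in\mathcal N}\hat a_ix_i,\ \theta\Big). \tag{4}$$

We also have

$$\|T_{\mathcal N}(u,\theta)-T_{\mathcal N}(u',\theta')\|\le\|u-u'\|+B\|\theta-\theta'\|_1. \tag{5}$$

To see this, write $\beta'=T_{\mathcal N}(u',\theta')=u'+\nu'\sum_{i\notin\mathcal N}a_i'x_i$ with $a_i'\in\partial\rho_{\tau'}(y_i-x_i^\top\beta')$. Then $a_i=a_i'+\tau-\tau'$ is a subgradient of $\rho_\tau$ at the same point. Hence $\beta'=T_{\mathcal N}(u'',\theta)$ for $u''=u'+\sum_{i\notin\mathcal N}(\nu'a_i'-\nu a_i)x_i$, and $\|u''-u'\|\le B\|\theta-\theta'\|_1$. Proximal maps are nonexpansive, which gives (5).

Finally, let $t_i$ be the smallest number of the form $2^l/(nf)$, $l=0,1,\ldots$, that is at least $\nu_0q_i$. There are at most $2L$ possible values, which we call levels. For a level $t$, put $d_t=ft\sum_iP(t_i=t)$. Since $t_i\le2\nu_0q_i+1/(nf)$,

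$$\sum_td_t=f\sum_iEt_i\le d. \tag{6}$$

The first lemma says that the fitted values on a set $\mathcal N$ can be approximated using only a small fraction of the observations in $\mathcal N$. It uses Maurey's sampling argument (Pisier, 1981) and the perceptron argument (Novikoff, 1962), both of which were applied to covering numbers by Zhang (2002).

**Lemma 1.** Fix a level $t$ and integers $K\ge2$ and $m\ge1$. For all index sets $J\subseteq\mathcal N$ with $|J|=2m$ and $|\mathcal N|=Km$, there is a list $\mathcal C(\mathcal N,J)$ of at most $\exp\{C_1(m+r)L\}$ vectors in $\Omega$, where $C_1$ is absolute, with two properties.

(i) Each vector in the list is a function of the observations outside $\mathcal N\setminus J$.

(ii) If $t_i=t$ for all $i\in\mathcal N$ and $\theta\in\hat\Theta$, then for some $J$ and some $\beta'\in\mathcal C(\mathcal N,J)$,

$$\max_{i\in\mathcal N}|x_i^\top(\beta'-\hat\beta(\theta))|\le(K+4)t .$$

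*Proof of Lemma 1.* Let $\Pi$ be the orthogonal projection onto $V$, and put $x_i^\perp=x_i-\Pi x_i$ and $q=\min(t/\nu_0,R^2)$. Fix an $\epsilon_0$-net $\mathcal V$ of the ball of radius $B$ in $V$, and an $(\epsilon_0/B)$-net $\Theta'$ of $\Theta$ in the $\ell_1$ distance. We first construct $\beta'$ in the situation of (ii), where $\|x_i^\perp\|^2\le q$ for $i\in\mathcal N$.

Let $w=\nu\sum_{i\in\mathcal N}\hat a_ix_i$, so that $\|w\|\le B$. Draw $m$ independent pairs $(i_l,\chi_l)$, with $i_l$ uniform on $\mathcal N$ and $\chi_l=\pm1$ of conditional mean $(\nu/\nu_0)\hat a_{i_l}$. The vector

$$w'=\nu_0K\sum_{l=1}^m\chi_lx_{i_l}^\perp$$

has mean $w-\Pi w$ and total variance at most $\nu_0^2K^2mq$. Fix a realization within $\nu_0K\sqrt{mq}$ of the mean. Choose $u\in\mathcal V$ nearest to $\Pi w$ and $\theta'\in\Theta'$ nearest to $\theta$. By (4) and (5), the vector $c=T_{\mathcal N}(u+w',\theta')$ satisfies

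$$\|c-\hat\beta\|\le\omega:=\nu_0K\sqrt{mq}+2\epsilon_0 .$$

Next choose $v\in\mathcal V$ nearest to $\Pi\hat\beta$. The closed convex set $\Omega_v=\{\beta\in\Omega:\|\Pi\beta-v\|\le\epsilon_0\}$ contains $\hat\beta$. Put $\gamma=\omega\sqrt{q/m}$, and start at the projection of $c$ onto $\Omega_v$. As long as the current point $\beta$ has $|(x_i^\perp)^\top(\beta-\hat\beta)|>\gamma$ for some $i\in\mathcal N$, replace $\beta$ by the projection onto $\Omega_v$ of

$$\beta-\mathrm{sign}\{(x_i^\perp)^\top(\beta-\hat\beta)\}\,(\gamma/q)\,x_i^\perp .$$

Each update lowers $\|\beta-\hat\beta\|^2$ by more than $2\gamma^2/q-\gamma^2/q=\omega^2/m$. The procedure therefore stops within $m$ updates, at a point $\beta'\in\Omega_v$. For $i\in\mathcal N$,

$$|x_i^\top(\beta'-\hat\beta)|\le\gamma+2R\epsilon_0\le K\nu_0q+4R\epsilon_0\le(K+4)t .$$

Let $J$ be any subset of $\mathcal N$ of size $2m$ containing the indices used in the two stages. Given the observations outside $\mathcal N\setminus J$, the vector $\beta'$ is determined by $(u,v,\theta')$ and two sequences of at most $m$ signed indices from $J$. Define $\mathcal C(\mathcal N,J)$ by applying the same formulas to all such choices with $\Omega_v\ne\emptyset$. Its size is at most $|\mathcal V|^2|\Theta'|(2n+1)^{2m}\le\exp\{C_1(m+r)L\}$. □

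The next step is a union bound in the manner of sample compression (Littlestone & Warmuth, 1986).

**Lemma 2.** With probability at least $1-\delta/2$, for all $\theta\in\hat\Theta$, all levels $t$ and all integers $0\le j\le\lceil\log_2n\rceil$,

$$\#\{i:t_i=t,\ |\hat e_i(\theta)|\le2^jt\}\le C\{(r+1)L+(2^j+L)d_t\}.$$

*Proof of Lemma 2.* Fix $t$ and $j$, and set

$$K=\lceil(4C_1+16)L\rceil,\qquad \mu=2(2^j+K+4)d_t,\qquad m=r+1+\lceil2e^2\mu/K\rceil,\qquad N=Km .$$

Then $N\le K(r+2)+2e^2\mu$, which has the order claimed. Suppose that the count is at least $N$ for some $\theta\in\hat\Theta$, and let $\mathcal N$ consist of $N$ of the counted indices. By Lemma 1, there are a partition $\mathcal N=\mathcal I\cup J$ with $|J|=2m$ and a vector $\beta'\in\mathcal C(\mathcal N,J)$ such that

$$t_i=t\quad\text{and}\quad|y_i-x_i^\top\beta'|\le(2^j+K+4)t\qquad\text{for all }i\in\mathcal I. \tag{7}$$

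Now fix $\mathcal I$, $J$ and a position in the list, and condition on the observations outside $\mathcal I$. Then $\beta'$ is a fixed point of $\Omega$. By independence and (3), the event (7) has probability at most $\prod_{i\in\mathcal I}\pi_i$, where

$$\pi_i=2f(2^j+K+4)t\,P(t_i=t),\qquad\sum_{i=1}^n\pi_i=\mu .$$

The size of $\mathcal I$ is $N'=N-2m\ge N/2\ge e^2\mu$. Summing over all sets of this size gives

$$\sum_{\mathcal I}\prod_{i\in\mathcal I}\pi_i\le\frac{\mu^{N'}}{N'!}\le\left(\frac{e\mu}{N'}\right)^{N'}\le e^{-N/2}.$$

There are at most $n^{2m}\le e^{2mL}$ sets $J$ and at most $e^{2C_1mL}$ positions in each list. The total probability is at most $\exp\{(2+2C_1)mL-Km/2\}\le e^{-6L}$. There are at most $6L^2$ pairs $(t,j)$, and $6L^2e^{-6L}\le\delta/2$. □

For $\theta\in\hat\Theta$, define

$$w_i=\Big(|\hat e_i(\theta)|-\frac1{nf}\Big)_+,\qquad H=\nu_0XX^\top+\mathrm{diag}(w_i),\qquad A=\sqrt{\nu_0}\,X^\top(H^+)^{1/2},$$

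where $H^+$ is the pseudoinverse. Since $H\succeq\nu_0XX^\top$, we have $\|A\|_{op}\le1$ and $\ker H\subseteq\ker X^\top$. Hence $\sqrt{\nu_0}X^\top=AH^{1/2}$, and $A$ has the same column space as $X^\top$.

**Lemma 3.** On the event of Lemma 2, $\|A\|_F^2\le CdL^2$ for all $\theta\in\hat\Theta$.

*Proof of Lemma 3.* For $c>0$, put $W_c=\mathrm{diag}(w_i+c)$ and $M=\nu_0W_c^{-1/2}XX^\top W_c^{-1/2}$. With $\varphi(z)=z/(1+z)$,

$$\|A\|_F^2=\lim_{c\downarrow0}\mathrm{tr}\{\nu_0XX^\top(H+cI)^{-1}\}=\lim_{c\downarrow0}\mathrm{tr}\,\varphi(M).$$

The decomposition $XX^\top=X\Pi X^\top+X(I-\Pi)X^\top$ gives $M=M_1+M_2$. Both parts are positive semidefinite, $M_1$ has rank at most $r$, and $(M_2)_{ii}\le t_i/(w_i+c)$. Eigenvalue interlacing and the concavity of $\varphi$ yield

$$\mathrm{tr}\,\varphi(M)\le r+\mathrm{tr}\,\varphi(M_2)\le r+\sum_i\varphi((M_2)_{ii})\le r+\sum_i\frac{t_i}{t_i+w_i}.$$

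Since $t_i\ge1/(nf)$, we have $t_i+w_i\ge\max(t_i,|\hat e_i|)$. Thus

$$\frac{t_i}{t_i+w_i}\le\frac1n+\sum_{j=0}^{\lceil\log_2n\rceil}2^{1-j}I\{|\hat e_i|\le2^jt_i\}.$$

By Lemma 2, the indicator terms at level $t$ sum to at most $C\{(r+1)L+Ld_t\}$. Summing over the levels and using (6) completes the proof. □

The last lemma is the blocking argument of Cohen et al. (2016), in the form that we need.

**Lemma 4.** Let $A$ be a fixed $p\times n$ matrix with $\|A\|_{op}\le1$ and $\|A\|_F^2\le m$, where $m$ is a positive integer, and let $\beta_*$ be a fixed vector. Let $S$ satisfy $\mathrm{SEP}(2m+1,\kappa,\delta')$, and put $G=SS^\top-I$. With probability at least $1-n^2\delta'$,

$$\|A^\top GA\|_{op}\le2\kappa,\qquad\|A^\top G\beta_*\|\le\sqrt2\,\kappa\|\beta_*\|,\qquad\|A^\top Gv\|\le\sqrt{2n}\,\kappa\|v\|,$$

the last for all $v$ in the column space of $A$.

*Proof of Lemma 4.* Arrange the nonzero singular values in decreasing order, and split them into consecutive blocks of size $m$, the last possibly shorter. Let $E_l$ be the span of the left singular vectors in block $l$, and $c_l$ its largest singular value. For $l\ge2$, $c_l^2$ is at most the mean square of the preceding block. Hence $\sum_lc_l^2\le1+\|A\|_F^2/m\le2$.

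By the Cauchy–Schwarz inequality, the norms of the components of $Az$ in the spaces $E_l$ sum to at most $\sqrt2\|z\|$. For a general $v$ in the column space, they sum to at most $\sqrt n\|v\|$. Apply the SEP to the at most $n^2$ subspaces $E_l+E_{l'}+\mathrm{span}(\beta_*)$, and expand the three bilinear forms into components. □

*Proof of Theorem 1.* Condition on data in the event of Lemma 2. Choose an $\epsilon_0/(B\sqrt n)$-net of $\hat\Theta$, contained in $\hat\Theta$, with at most $e^{CL}$ points. At each net point $\theta_*$, apply Lemma 4 to $A=A(\theta_*)$ and $\beta_*=\hat\beta(\theta_*)$, with $\kappa=\eta/7$ and with $m$ given by Lemma 3. If $C_0$ is large enough, all the conclusions hold with probability at least $1-\delta/2$. The rest of the proof is deterministic.

Take any $\theta\in\hat\Theta$, and let $A$, $H$, $w_i$ and $\beta_*$ belong to its nearest net point. By (5) with $\mathcal N=\emptyset$, we have $\|\hat\beta-\beta_*\|\le\epsilon_0/\sqrt n$. It follows that $w_i\le|\hat e_i(\theta)|$. Since $\hat\beta-\beta_*$ lies in the column space of $A$, it also follows that

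$$\|A^\top G\hat\beta\|\le\sqrt2\,\kappa(\|\beta_*\|+\epsilon_0)\le3\kappa\xi_0,\qquad\text{where }\xi_0=\|\hat\beta\|+\epsilon_0. \tag{8}$$

Write $\Delta_k=\beta^{(k)}-\hat\beta$. For $k\ge1$, put $b=a^{(k)}-\hat a$, so that $\Delta_k=\nu X^\top b$, and define

$$\xi_k^2=\|\Delta_k\|^2+\nu\sum_i|\hat e_i|b_i^2 .$$

Then $\Delta_k=Az_k$ with $z_k=\nu\nu_0^{-1/2}H^{1/2}b$. Because $\nu\le\nu_0$ and $w_i\le|\hat e_i|$, we have $\|z_k\|\le\xi_k$.

The gradient of $D_k$ at $\hat a$ is $-\hat e-XG\Delta_{k-1}$. Expanding $D_k(a^{(k)})\le D_k(\hat a)+\zeta$ and multiplying by $2\nu$ gives

$$-2\nu\hat e^\top b+\|\Delta_k\|^2+\Delta_k^\top G\Delta_k\le2\Delta_k^\top G\Delta_{k-1}+2\nu\zeta .$$

By (1) and $|b_i|\le1$, we have $-\hat e_ib_i=|\hat e_i||b_i|\ge|\hat e_i|b_i^2$. Also $|\Delta_k^\top G\Delta_k|\le2\kappa\xi_k^2$. Therefore

$$(1-2\kappa)\xi_k^2\le2\xi_k\|A^\top G\Delta_{k-1}\|+2\nu\zeta. \tag{9}$$

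The norm on the right is at most $3\kappa\xi_{k-1}$. This follows from (8) when $k=1$, and from $\|A^\top GA\|_{op}\le2\kappa$ when $k\ge2$. Since $1-2\kappa\ge6/7$, solving the quadratic inequality gives $\xi_k\le\eta\xi_{k-1}+2\sqrt{\nu\zeta}$. Hence $\|\Delta_k\|\le\xi_k\le\eta^k\xi_0+4\sqrt{\nu\zeta}$. □

*Remark 1.* For one pair $(\tau,\lambda)$ chosen independently of $S$, the term $1/(nfR)$ can be dropped by including that pair in the net. A single fit with $s\ge CdL^2$ Gaussian projections then has relative error $O(L\sqrt{d/s})$.

*Remark 2.* Because the theorem is uniform, $\lambda\ge\lambda_0$ may be selected by any rule, including one that uses $S$ and the projected fits. A guarantee for the full estimate at the selected penalty transfers to $\beta^{(k)}$, up to a geometrically small error. The same $S$ serves all training folds of a cross-validation, by a union bound over the folds.

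*Remark 3.* Let $\mathcal E=\{i:\hat e_i=0\}$. Lemma 2 with $j=0$ gives $|\mathcal E|\le CdL^2$ throughout $\hat\Theta$. In quantile regression, $|\mathcal E|$ is the usual estimate of the degrees of freedom (Li et al., 2007). For a support vector machine, it counts the points exactly on the margin. The support vectors inside the margin may be far more numerous.

## 3 | COMPUTATIONAL COST

We now bound the total cost of the method, and then show that it cannot work with substantially fewer projections. Let $\mathrm{nnz}(X)$ denote $n+p$ plus the number of nonzero entries of $X$. The notation $\tilde O$ hides powers of $\log(n+p+R+f+\lambda+\lambda^{-1}+\|y\|_\infty+\varepsilon^{-1}+\delta^{-1})$.

**Theorem 2.** *Fix $\tau$ and $\lambda$, take $\lambda_0=\lambda$, and assume (D) with $d$, $f$ and $R$ given. For any $\varepsilon>0$, a randomized algorithm using*

$$\tilde O(\mathrm{nnz}(X)+nd+d^{2.5})$$

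*arithmetic operations returns a vector within $\varepsilon$ of $\hat\beta$, with probability at least $1-2\delta-P(\hat\beta\notin\Omega)$. In Example 1, a further $\tilde O(pd^2)$ operations give $\hat\beta$ exactly, with probability at least $1-3\delta$.*

In Example 1 we have $d\le p+1$, so the first cost is nearly linear in the size of a dense design whenever $d\le(np)^{2/5}$. If $f$ is constant, $\sigma_j\le Cj^{-2\alpha}$ with $\alpha>1/2$, and $\lambda\asymp n^{-2\alpha/(2\alpha+1)}$, then $d=O(n^{1/(2\alpha+1)})$ however large $p$ is.

Call $S$ *stable* at $(\tau,\lambda)$ if the output of one round of (2) tends to $\hat\beta$ as its input tends to $\hat\beta$. Inequality (9) holds for every starting point. On the event of Theorem 1, $S$ is therefore stable throughout $\hat\Theta$.

**Theorem 3.** *Let $X\ne0$ be any fixed design, let $0<\tau<1$, and let the $y_i$ be independent and uniform on $[-\tau/f,(1-\tau)/f]$. Put $\tau_0=\min(\tau,1-\tau)$, $d_0=\sum_j\min(1,f\sigma_j/\lambda_0)$ and $Q=f\,\mathrm{tr}(\Sigma)/\lambda_0$. For each $\lambda$, almost surely, every stable $S$ has at least $|\mathcal E|$ columns, even if it depends on the data. Moreover, for some $\lambda\ge\lambda_0$,*

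$$E|\mathcal E|\ge\frac{\tau_0d_0}{4\log\{2Q/(\tau_0d_0)\}}.$$

The logarithm is at most $L+\log(1/\tau_0)$. For fixed $\tau$ and $d_0\ge1$, Theorems 1 and 3 thus agree within a factor $O(L^3)$ for every design. Both proofs below use the following fact.

**Lemma 5.** Fix $\theta$. There are $z_i^-\le z_i^+$, not depending on $y_i$, such that $z_i^+-z_i^-\le\nu\|x_i\|^2$ and $x_i^\top\hat\beta$ is the point of $[z_i^-,z_i^+]$ nearest to $y_i$.

*Proof of Lemma 5.* Proximal maps are monotone and nonexpansive. Hence $a\mapsto x_i^\top T_{\{i\}}(\nu ax_i,\theta)$ is nondecreasing and Lipschitz with constant $\nu\|x_i\|^2$. Let $z_i^-$ and $z_i^+$ be its values at $\tau-1$ and $\tau$. By (4), its value at $\hat a_i$ is $x_i^\top\hat\beta$. By (1), this equals $z_i^+$ if $\hat e_i>0$, equals $z_i^-$ if $\hat e_i<0$, and equals $y_i$ otherwise. □

*Proof of Theorem 2.* We use two published results.

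(a) There is a random matrix satisfying $\mathrm{SEP}(m,\kappa,\delta')$ with $O(\kappa^{-2}m\log(m/\delta'))$ columns and $O(\kappa^{-1}\log(m/\delta'))$ nonzero entries per row, each at most one in absolute value (Cohen, 2016).

(b) Consider a feasible linear program with $n'$ variables, each restricted to an interval, and $s'$ equality constraints. Let $W$ bound the absolute values of its data and the ratios of the interval lengths. With high probability, one can find a point in the intervals that satisfies the equalities and is optimal, both within $\zeta'$, in time $\tilde O((n's'+s'^{2.5})\log(W/\zeta'))$ (van den Brand et al., 2021, theorem 1.1).

Take $\eta=1/2$ and $S$ from (a). Then $s=\tilde O(d)$, and forming $Z$ or any $y^{(k)}$ or $\beta^{(k)}$ costs $\tilde O(\mathrm{nnz}(X)+ns)$. By Theorem 1 and Remark 1, $O(\log(2+B/\varepsilon))$ rounds with $\zeta=\varepsilon^2/(64\nu)$ suffice. It remains to minimize $D_k$ to that accuracy. We use a polyhedral approximation in the spirit of Ben-Tal and Nemirovski (2001), based on the tent map expansion of the square (Yarotsky, 2017).

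Let $U$ be one plus the largest $\ell_1$ norm of a column of $Z$. Put $g_{j0}=1/2+(Z^\top a)_j/(2U)\in[0,1]$ and $\phi(g)=g(1-g)$. Then

$$D_k(a)=\frac{\nu U^2}{2}\sum_{j=1}^s\{1-4\phi(g_{j0})\}-a^\top y^{(k)} .$$

Replace $\phi(g_{j0})$ by $\sum_{l=1}^\ell4^{-l}g_{jl}$, where the new variables $g_{jl}\in[0,1]$ satisfy $g_{jl}\le\min(2g_{j,l-1},2-2g_{j,l-1})$. With slack variables in $[0,2]$, this is a program as in (b), with $n'=n+O(s\ell)$ and $s'=O(s\ell)$.

For $g'=\min(2g,2-2g)$, we have $g'+\phi(g')=4\phi(g)$. Taking every $g_{jl}$ at its upper bound shows that the value of the program is at most $\min D_k+2\nu U^2s4^{-\ell}$. Conversely, $g+\phi(g)$ is increasing and 2-Lipschitz on $[0,1]$. The point returned by (b) therefore has $g_{jl}+\phi(g_{jl})\le4\phi(g_{j,l-1})+2\zeta'$. Multiplying by $4^{-l}$ and summing gives $\sum_l4^{-l}g_{jl}\le\phi(g_{j0})+\zeta'$. Allowing also for the error $\zeta'$ in the equation for $g_{j0}$, we obtain

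$$D_k(a)\le\min D_k+2\nu U^2s(4^{-\ell}+2\zeta')+\zeta' .$$

Thus $\ell$ and $\log(W/\zeta')$ can be taken to be $\tilde O(1)$, and a round costs $\tilde O(ns+s^{2.5})$. Repeating each call $\tilde O(1)$ times and keeping the best output makes the total failure probability of the solver at most $\delta$.

For exact recovery in Example 1, put $h=\delta/(2nf)$. By Lemma 5, $0<|\hat e_i|\le h$ requires $y_i$ to fall in one of two intervals of length $h$ that do not depend on $y_i$. With probability at least $1-\delta$, this happens for no $i$. A solution with $\varepsilon=h/(3R)$ then reveals $\mathcal E$ and the signs of all other residuals. These determine $v=\nu\sum_{i\notin\mathcal E}\hat a_ix_i$. By (1),

$$\hat\beta=v+X_{\mathcal E}^+(y_{\mathcal E}-X_{\mathcal E}v),$$

where the subscript selects rows. By Remark 3, this costs $\tilde O(pd^2)$. □

*Proof of Theorem 3.* We have $y_{\mathcal E}=\nu X_{\mathcal E}X^\top\hat a$. If $X_{\mathcal E}$ has dependent rows, or if some $\hat a_i$ with $i\in\mathcal E$ is an endpoint of $[\tau-1,\tau]$, then $y$ lies in one of finitely many proper affine subspaces. Almost surely, neither occurs.

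Suppose that $s<|\mathcal E|$. There is $b\ne0$ supported on $\mathcal E$ with $S^\top X^\top b=0$, and $v=X^\top b\ne0$. Run one round from $\hat\beta+cv$, with $c\ne0$. Since $Gv=-v$, the minimizer $a$ and the output error $\Delta_1$ satisfy

$$\nabla D_1(a)=-\hat e+cXv+XSS^\top\Delta_1 .$$

If $S$ were stable, this gradient would tend to $-\hat e$ as $c\to0$. For small $c$, we would then have $a_i=\hat a_i$ outside $\mathcal E$. Independence of the rows would give $a_{\mathcal E}\to\hat a_{\mathcal E}$, so these coordinates would be interior and the gradient would vanish on $\mathcal E$. This contradicts $b^\top\nabla D_1(a)=c\|v\|^2$, and proves the first claim.

For the second claim, rescale $(y,\beta,\lambda)$ to $(fy,f\beta,\lambda/f)$, so that $f=1$. Let $F(\lambda)$ be the minimum of the penalized objective. Then $F(\infty)=\sum_i\rho_\tau(y_i)$ and $F'(\lambda)=n\|\hat\beta\|^2=\hat a^\top X\hat\beta/(2\lambda)$. Hence

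$$2E[F(\infty)-F(\lambda_0)]=\int_{\lambda_0}^\infty E[\hat a^\top X\hat\beta]\,\frac{d\lambda}{\lambda}. \tag{10}$$

To bound the integrand, condition on all responses except $y_i$. Let $l\le u$ be the numbers $z_i^-,z_i^+$ truncated to $[-\tau,1-\tau]$. By Lemma 5, $\hat a_ix_i^\top\hat\beta$ is at most $\tau u$ when $y_i>u$, at most $(\tau-1)l$ when $y_i<l$, and at most $\rho_\tau(y_i)$ in between. Its conditional mean is at most

$$\tau u(1-\tau-u)-(1-\tau)l(\tau+l)+\int_l^u\rho_\tau(z)\,dz\le\tau(1-\tau)(u-l),$$

because the integral is at most $\tau u^2+(1-\tau)l^2$. Since $u-l$ is the conditional probability that $i\in\mathcal E$,

$$E[\hat a^\top X\hat\beta]\le\tau(1-\tau)E|\mathcal E|. \tag{11}$$

To bound the left side of (10), condition on $\psi_i=\tau-I\{y_i\le0\}$, $i=1,\ldots,n$. Each $y_i$ then has density at most $1/\tau_0$. The identity of Knight (1998),

$$\rho_\tau(y_i-h)-\rho_\tau(y_i)=-h\psi_i+\int_0^h(I\{y_i\le z\}-I\{y_i\le0\})\,dz,$$

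gives

$$E[F(\infty)-F(\lambda_0)\mid\psi]\ge\max_\beta\Big\{\psi^\top X\beta-\frac{\|X\beta\|^2}{2\tau_0}-n\lambda_0\|\beta\|^2\Big\}.$$

The $\psi_i$ are independent with mean zero and variance $\tau(1-\tau)$. Evaluating the maximum and averaging,

$$2E[F(\infty)-F(\lambda_0)]\ge\tau(1-\tau)\sum_j\frac{\tau_0\sigma_j}{\sigma_j+2\tau_0\lambda_0}\ge\tau(1-\tau)\frac{\tau_0d_0}{2}.$$

Together with (10) and (11), this shows that $\int_{\lambda_0}^\infty E|\mathcal E|\,d\lambda/\lambda\ge\tau_0d_0/2$.

Lemma 5 also gives $E|\mathcal E|\le\nu\sum_i\|x_i\|^2=Q\lambda_0/(2\lambda)$. The part of the integral beyond $\Lambda=2Q\lambda_0/(\tau_0d_0)$ is therefore at most $\tau_0d_0/4$. Some $\lambda\in[\lambda_0,\Lambda]$ must then have $E|\mathcal E|\ge\tau_0d_0/\{4\log(\Lambda/\lambda_0)\}$. □

## 4 | CONCLUSION

Under a density bound, the kink in the check loss costs only logarithmic factors in the number of random projections. One projected design, with roughly the width needed for least squares ridge regression, recovers the whole family of quantile ridge estimates at a geometric rate. The same holds for soft-margin support vector machines under a marginal condition.

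The powers of $L$ are probably not optimal, and Theorem 3 concerns the iteration (2) rather than all algorithms. We have reduced only the number of columns, and removing the term $nd$ from Theorem 2 would call for reducing the rows as well. That theorem also relies on a theoretical linear programming solver. Any solver that returns the dual variables can be used in (2), but we have not studied practical running times.

## REFERENCES

Ben-Tal, A., & Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, *26*, 193–205.

Chowdhury, A., Yang, J., & Drineas, P. (2018). An iterative, sketching-based framework for ridge regression. In *International Conference on Machine Learning*.

Cohen, M. B. (2016). Nearly tight oblivious subspace embeddings by trace inequalities. In *ACM-SIAM Symposium on Discrete Algorithms* (pp. 278–287).

Cohen, M. B., Nelson, J., & Woodruff, D. P. (2016). Optimal approximate matrix product in terms of stable rank. In *International Colloquium on Automata, Languages, and Programming*.

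Della Vecchia, A., Mourtada, J., De Vito, E., & Rosasco, L. (2021). Regularized ERM on random subspaces. In *International Conference on Artificial Intelligence and Statistics*.

El Ahmad, T., Laforgue, P., & d'Alché-Buc, F. (2023). Fast kernel methods for generic Lipschitz losses via p-sparsified sketches. *Transactions on Machine Learning Research*. arXiv:2206.03827.

Gibbs, I., Cherian, J. J., & Candès, E. J. (2025). Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society Series B*, *87*. arXiv:2305.12616.

Hoerl, A. E., & Kennard, R. W. (1970). Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*, *12*, 55–67.

Karmarkar, I., O'Carroll, L., & Sidford, A. (2026). Fast, parallel, query-efficient binary classification. arXiv:2607.04062.

Knight, K. (1998). Limiting distributions for L1 regression estimators under general conditions. *The Annals of Statistics*, *26*, 755–770.

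Koenker, R., & Bassett, G. (1978). Regression quantiles. *Econometrica*, *46*, 33–50.

Lacotte, J., & Pilanci, M. (2022). Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. *IEEE Transactions on Information Theory*, *68*. arXiv:2012.07054.

Li, Y., Liu, Y., & Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. *Journal of the American Statistical Association*, *102*, 255–268.

Littlestone, N., & Warmuth, M. K. (1986). *Relating data compression and learnability*. Technical report, University of California, Santa Cruz.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, *30*, 307–358.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata* (pp. 615–622).

Paul, S., Boutsidis, C., Magdon-Ismail, M., & Drineas, P. (2013). Random projections for support vector machines. In *International Conference on Artificial Intelligence and Statistics*.

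Pilanci, M., & Wainwright, M. J. (2016). Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *Journal of Machine Learning Research*, *17*(53), 1–38.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique.

Portnoy, S., & Koenker, R. (1997). The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators. *Statistical Science*, *12*, 279–300.

van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z., & Wang, D. (2021). Minimum cost flows, MDPs, and ℓ1-regression in nearly linear time for dense instances. In *ACM Symposium on Theory of Computing*. arXiv:2101.05719.

Wang, J., Lee, J. D., Mahdavi, M., Kolar, M., & Srebro, N. (2017). Sketching meets random projection in the dual: A provable recovery algorithm for big and high-dimensional data. *Electronic Journal of Statistics*, *11*, 4896–4944.

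Wang, S., Gittens, A., & Mahoney, M. W. (2018). Sketched ridge regression: Optimization perspective, statistical perspective, and model averaging. *Journal of Machine Learning Research*, *18*, 1–50.

Yang, T., Zhang, L., Jin, R., & Zhu, S. (2015). Theory of dual-sparse regularized randomized reduction. In *International Conference on Machine Learning*. arXiv:1504.03991.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, *94*, 103–114.

Zhang, L., Mahdavi, M., Jin, R., Yang, T., & Zhu, S. (2014). Random projections for classification: A recovery approach. *IEEE Transactions on Information Theory*, *60*, 7300–7316.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, *2*, 527–550.

Zhou, Y., Liang, J., Hu, Y., & Lian, H. (2021). Random projections for quantile ridge regression. *Stat*, *10*(1), e386.
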